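\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}[theorem]{Question}

\def\*#1{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tail}{\mathrm{tail}}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\Emb}{\mathrm{Emb}}
\newcommand{\Sample}{\mathsf{Sample}}
\newcommand{\Sout}{S_{\mathrm{out}}}

\begin{document}

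\title{Worst-Case Hardness of Improper Private Learning\\ from Linearly Separable Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many examples an efficient differentially private algorithm needs in order to learn from data that a halfspace separates perfectly. Assume only that NP has no randomized quasi-polynomial-time algorithms. We prove that, in dimension $d$ and at inverse-polynomial margin, every polynomial-time $\varepsilon$-DP learner needs $d^{3/2-o(1)}/\varepsilon$ examples, \emph{whatever kind of hypothesis it outputs}. Without the time limit, $O(d\log d/\varepsilon)$ examples suffice. A polynomial gap persists for every margin $\gamma=d^{-1/2-\Omega(1)}$ that is inverse polynomial, and under $(\varepsilon,\delta)$-DP for every $\delta\le\exp(-d^{\Omega(1)})$. The main new step shows that privacy forces an arbitrary hypothesis to act as a function of few linear forms. For learners that output a halfspace, the same reduction determines the optimal exponents under pure DP, Gaussian DP, and approximate DP with such $\delta$.
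\end{abstract}

\section{Introduction}

We study private learning of halfspaces with margin $\gamma$. Wang, Zhu and Wang \cite{wzw25} give an efficient $(\varepsilon,\delta)$-DP algorithm with risk
\[
\tilde O\Big(\frac{1}{\gamma^2\varepsilon n}+\frac{|\Sout|}{\gamma n}\Big),
\]
where $\Sout$ is any set of outliers whose removal leaves margin $\gamma$. The exponential mechanism does better in two ways \cite{nuz20,bms22}: it satisfies pure DP, and it does not multiply the number of outliers by $1/\gamma$. It also takes exponential time. Wang et al.\ ask whether the factor $1/\gamma$ can be removed efficiently, and point to the hardness of agnostic learning as the obstacle.

On separable data that obstacle appears to vanish, since the Perceptron finds a perfect classifier. A learner can also usually escape NP-hardness by being \emph{improper}, that is, by returning a majority vote, a polynomial or any other circuit. This suggests the following question.

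\textit{If the data have no outliers and any hypothesis is allowed, can a polynomial-time algorithm match the privacy and the accuracy of the exponential mechanism?}

We show that it cannot, unless $\mathrm{NP}\subseteq\mathrm{BPQP}:=\mathrm{BPTIME}(2^{\mathrm{polylog}\,N})$. The proof uses the inlier-outlier view of \cite{wzw25} in the opposite direction. A separable dataset may have an easy separator that only a few of its records determine. A private learner may not reveal that separator. It must therefore treat those records as outliers, and finding them can be intractable. Table~\ref{tab:main} lists the resulting bounds.

\begin{table}[t]
\centering\small
\caption{Examples needed for constant error on separable data, up to factors $d^{o(1)}$. Here $b\in(0,1]$ is a constant and $\varepsilon,\mu\le1$. The last column says whether a known efficient algorithm matches our lower bound.}
\label{tab:main}
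\renewcommand{\arraystretch}{1.4}
\begin{tabular}{cccccc}
\toprule
Output & Privacy & Margin $\gamma$ & Unbounded time & Our lower bound & Tight?\\
\midrule
any & $\delta=0$ & $d^{-7}$ & $d/\varepsilon$ & $d^{3/2}/\varepsilon$ & open\\
any & $\delta\le e^{-d^{3b/2}}$ & $d^{-1/2-6b}$ & $d/\varepsilon$ & $d^{1+b/2}/\varepsilon$ & open\\
\midrule
halfspace & $\delta=0$ & $[d^{-1},d^{-1/2}]$ & $d/\varepsilon$ & $d/(\gamma\varepsilon)$ & yes\\
halfspace & $\mu$-GDP & $[d^{-1},d^{-1/2}]$ & $d/\mu$ & $\sqrt d/(\gamma\mu)$ & yes\\
halfspace & $\delta=e^{-d^b}$ & $[d^{-(1+b)/2},d^{-1/2}]$ & $d/\varepsilon$ & $\sqrt{d\log(1/\delta)}/(\gamma\varepsilon)$ & yes\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our Contribution}

\textbf{A lower bound for every hypothesis representation.}\quad Theorem~\ref{thm:improper} gives a polynomial gap between efficient and inefficient private learners. It holds even for error $0.49$ and needs no high-confidence guarantee. To our knowledge, it is the first lower bound for improperly learning halfspaces that rests on the hardness of NP alone.

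\textbf{Private hypotheses are low-dimensional.}\quad We hide the data behind a random linear mask that preserves separability. A hypothesis needs about $d$ bits of information about the mask for each linear form that it reads, and privacy limits the total to about $n\varepsilon$ bits (Lemma~\ref{lem:junta}). This turns hardness for functions of a few linear forms into hardness for all circuits.

\textbf{Optimal exponents for proper learners.}\quad Without the mask, the reduction shows that privately minimizing the hinge loss is optimal among efficient proper learners (Theorem~\ref{thm:proper}).

\subsection{Related Work}

\textbf{Private large-margin learning.}\quad Nguyen, Ullman and Zakynthinou \cite{nuz20} learn from $\tilde O(1/(\gamma^2\varepsilon))$ examples, in polynomial time under approximate DP and in exponential time under pure DP. Their lower bound $\Omega(1/(\gamma^2\varepsilon))$ is information-theoretic. Later algorithms tolerate noise and adapt to the margin \cite{bcs20,bms22,wzw25}.

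\textbf{The computational cost of privacy.}\quad Bun and Zhandry \cite{bz16} use cryptography to build a class that is efficiently learnable, but not privately so. The closest work to ours is by Georgiev and Hopkins \cite{gh22}. They use group privacy to transfer hardness from robust to private problems, including NP-hardness for parities; see also \cite{cdmm26}. Their transfer applies to algorithms with very small failure probability. We also use group privacy, but we obtain the small probability from a planted secret, as in packing arguments \cite{ht10}. The idea that a purely private hypothesis carries few bits is due to \cite{bns13,fx14}.

\textbf{Hardness of learning.}\quad With label noise, proper learning of large-margin halfspaces is NP-hard; see \cite{dkm19}. Improper lower bounds for halfspaces need noise as well as average-case or lattice assumptions \cite{dan16,tie23}. Applebaum, Barak and Xiao \cite{abx08} identify barriers to basing such bounds on NP. Hirahara \cite{hir22} proves NP-hardness for hypotheses of bounded description length, and our way of hiding a secret resembles his use of secret sharing. Blanc et al.\ \cite{bkst25} derive improper sample lower bounds from NP-hardness for classes built for that purpose.

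\textbf{Sparse solutions of linear systems.}\quad Hair and Sahai \cite{hs26} prove that the minimum distance of a code of length $J$ is NP-hard to approximate within $J^{1-\kappa}$, for every $\kappa>0$ and over every field. They combine the signed assignments of \cite{dkrs03} with the expanders of \cite{kt22}. To control the margin we need a version that tolerates inverse-polynomial errors in the equations. We prove one from the same two ingredients (Lemma~\ref{lem:system}), and claim no novelty for the sparsity gap itself.

\section{Preliminary}

\textbf{Symbols and notations.}\quad We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the entrywise $\ell_1$ norm, and $\|A\|_{1\to1}$ for the largest $\ell_1$ norm of a column of $A$. A vector is $s$-sparse if it has at most $s$ nonzero entries. We write $\tail_s(\*v)$ for the $\ell_1$ distance from $\*v$ to the $s$-sparse vectors, and $\TV$ for total variation distance. We set $\sign(0)=0$.

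\textbf{Differential privacy.}\quad An algorithm $\cM$ is $(\varepsilon,\delta)$-DP \cite{dmns06} if $\Prob(\cM(S)\in O)\le e^\varepsilon\Prob(\cM(S')\in O)+\delta$ for all events $O$ and all $S,S'$ that differ in one record. Pure DP is the case $\delta=0$. If $S$ and $S'$ differ in $s$ records, induction gives \emph{group privacy}:
\begin{equation}\label{eq:group}
\Prob(\cM(S)\in O)\le e^{s\varepsilon}\big(\Prob(\cM(S')\in O)+s\delta\big).
\end{equation}
An algorithm is $\mu$-GDP \cite{drs22} if its outputs on neighboring datasets are at least as hard to distinguish as $\cN(0,1)$ and $\cN(\mu,1)$. For $\mu\le1$ and $\delta\le1/2$ this implies $(3\mu\sqrt{\log(1/\delta)},\delta)$-DP. In the other direction, $\varepsilon$-DP implies $O(\varepsilon)$-GDP.

\section{Settings}

\textbf{Risk.}\quad A distribution $D$ on labeled points of the unit ball of $\R^d$ has \emph{margin $\gamma$} if some unit vector $\*w$ satisfies $y\ip{\*w}{\*x}\ge\gamma$ almost surely. A hypothesis $h$ takes values in $\{-1,0,1\}$, and its risk is $\cR_D(h)=\Prob(h(\*x)\ne y)$.

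\textbf{Learners.}\quad A learner has a sample size $n=n(d)$ and privacy parameters $\varepsilon=\varepsilon(d)>0$ and $\delta=\delta(d)$. We assume that $n$ and $\varepsilon$ are at most $\mathrm{poly}(d)$ and are computable in that time. The learner may know $\gamma$. Input coordinates are integer multiples of $d^{-8}$, and all our hard distributions live on this grid. The learner is \emph{efficient} if it runs in time $\mathrm{poly}(d)$ and outputs a circuit $h$. It is \emph{proper} if $h$ always has the form $\sign\ip{\*w}{\cdot}$.

\section{Main Result}

Fix rational constants $b\in(0,1]$, $\kappa>0$ and $c\in(0,1/2)$.

\begin{theorem}[Arbitrary hypotheses]\label{thm:improper}
Assume $\mathrm{NP}\not\subseteq\mathrm{BPQP}$. Let $\cM$ be an efficient $(\varepsilon,\delta)$-DP learner with $\delta\le\exp(-d^{3b/2})$. For infinitely many $d$ there is a distribution $D$ with margin $\gamma=d^{-1/2-6b}$ such that
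\[
\E_{S\sim D^n}\big[\cR_D(\cM(S))\big]\ \ge\ c\,\min\Big\{1,\ \frac{d^{1+b/2-\kappa}}{n\varepsilon}\Big\}.
\]
\end{theorem}

Taking $b=1$ gives the exponent $3/2$. For comparison, a $(\gamma/2)$-net of the sphere has at most $(6/\gamma)^d$ points and contains a perfect classifier. The exponential mechanism on this net is $\varepsilon$-DP and, for $\varepsilon\le1$, has risk $O(d\log d/(n\varepsilon))$ \cite{klnrs11}. Without privacy, linear programming has risk $\tilde O(d/n)$. The gap therefore appears only when privacy and efficiency are required together.

\begin{theorem}[Halfspace hypotheses]\label{thm:proper}
Assume $\mathrm{NP}\not\subseteq\mathrm{BPQP}$, and fix a rational $\lambda\in[\frac12,\frac{1+b}2]$. Let $\cM$ be an efficient proper $(\varepsilon,\delta)$-DP learner with $\delta\le\exp(-d^b)$. For infinitely many $d$ there is a distribution $D$ with margin $\gamma=d^{-\lambda}$ such that
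\[
\E_{S\sim D^n}\big[\cR_D(\cM(S))\big]\ \ge\ c\,\min\Big\{1,\ \frac{d^{(1+b)/2-\kappa}}{\gamma\,n\varepsilon}\Big\}.
\]
\end{theorem}

This gives the last three rows of Table~\ref{tab:main}. For the GDP row, take $b=1$, $\delta=e^{-d}$ and $\varepsilon=3\mu\sqrt d$.

Known algorithms match these rows. The hinge loss $\max\{0,1-y\ip{\*w}{\*x}/\gamma\}$ is $(1/\gamma)$-Lipschitz, vanishes at the separator, and dominates the zero-one loss. Minimizing it privately gives empirical risk $O(d/(\gamma n\varepsilon))$ under pure DP \cite{bst14} and $O(\sqrt d/(\gamma n\mu))$ under $\mu$-GDP \cite[Appendix~C]{wzw25}. The second bound converts to approximate DP. By the relative-deviation VC bound, the population risk is at most twice the empirical risk plus $\tilde O(d/n)$.

At $d=\gamma^{-2}$, for example, efficient proper learners need $\gamma^{-3+o(1)}/\varepsilon$ examples under pure DP, whereas $\tilde O(\gamma^{-2}/\varepsilon)$ suffice in exponential time. For subexponentially small $\delta$, they also cannot avoid the factor $\sqrt{\log(1/\delta)}$ hidden in the bound of \cite{wzw25}, up to $d^{o(1)}$.

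\section{Algorithms}

We turn a learner that violates either theorem into an algorithm for 3SAT. By padding, let the formula $\varphi$ have $N=2^\ell$ variables and between $1$ and $N$ clauses, each on three distinct variables. Throughout, $\ell$ is sufficiently large.

\subsection{Base Construction: A Linear System and Its Test Vector}

\begin{lemma}[Stable sparsity gap]\label{lem:system}
Let $K,L$ be integers with $\log K,\log L=\Theta(\ell^6)$, and let $J=KL$. In time $\mathrm{poly}(J)$ one can compute from $\varphi$ an integer $J\times J$ matrix $A$, with columns indexed from $0$ and $\|A\|_{1\to1}\le L$, such that:

(a) If $\varphi$ is satisfiable, some integer vector $\*z$ has $z_0=1$, $A\*z=0$ and $\|\*z\|_1\le L$.

(b) Otherwise, every $K$-sparse $\*z\in\R^J$ has $|z_0|\le L\|A\*z\|_1$.
\end{lemma}

The proof is in Appendix~\ref{apx:system}. For an integer $t\ge1$, define the random \emph{test vector}
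\begin{equation}\label{eq:test}
\*a=\*e_0+L^2\sqrt J\,A^\top\xi+L^3J\sum_{s=1}^{tL^2}\xi'_s\,\*e_{i_s}.
\end{equation}
Here $\xi\in\R^J$ and the $\xi'_s$ are standard Gaussian, the indices $i_s$ are uniform, and all are independent.

\subsection{Construction of the Main Algorithm}

\textbf{Step 1 (parameters).}\quad Set
\[
d=2^{\ell^6},\qquad L=\lceil d^{\min\{b,\kappa\}/50}\rceil,\qquad d_0=\lfloor d^b/2\rfloor,\qquad m=\lfloor d^{1-b}\rfloor .
\]
Reserve $m$ disjoint blocks of $d_0$ coordinates in $\R^d$, and one further coordinate $\*e_*$. Call $(\*e_*,+1)$ the \emph{dummy record}. With $\rho=1/(\gamma\sqrt m)$, the remaining choices are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcccc}
\toprule
 & $k$ & $K$ & $t$ & $\Psi_j:\R^k\to\R^{d_0}$\\
\midrule
Improper case & $\lfloor d_0/L\rfloor$ & $\lfloor k/L^{12}\rfloor$ & $\lceil\sqrt{d_0}\rceil$ & $\*x\mapsto d_0^{-3}(\zeta,\ \*x+M_j\zeta)$\\
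Proper case & $d_0$ & $\lfloor\rho/L^{12}\rfloor$ & $1$ & $\*x\mapsto10\,\*x/(\rho\sqrt k)$\\
\bottomrule
\end{tabular}
\end{center}
The vector $\zeta$ is uniform on $\{\pm1\}^{d_0-k}$ and is drawn afresh at each use. The map $\Emb_j$ applies $\Psi_j$, places the result in block $j$, projects it onto the unit ball, and rounds each coordinate toward zero to the grid. Finally, set
\[
\sigma=\frac{\sqrt k}{L},\qquad n_*=\frac{mkK}{tL^7},\qquad \alpha=\min\Big\{1,\frac{n_*}{n\varepsilon}\Big\}.
\]

\textbf{Step 2 (secrets).}\quad Compute $A$ by Lemma~\ref{lem:system}. Independently for each block $j$, draw $G_j\in\R^{k\times J}$ and a \emph{shift} $\*u_j\in\R^k$ with i.i.d.\ $\cN(0,1)$ entries. In the improper case, also draw a \emph{mask} $M_j\in\R^{k\times(d_0-k)}$ with i.i.d.\ $\cN(0,d_0^4)$ entries. The procedure $\Sample(j,\*v)$ draws a uniform sign $y$, a test vector $\*a$ and $\*g\sim\cN(0,I_k)$. It returns
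\begin{equation}\label{eq:sample}
(\Emb_j(\*x),\,y),\qquad\text{where }\ \*x=y(\*v+L^4G_j\*a)+\sigma\*g .
\end{equation}

\textbf{Step 3 (train with the shift).}\quad Form $S$ from $n$ independent records. With probability $\alpha$ a record is $\Sample(j,\*u_j)$ for a uniform $j$. Otherwise it is the dummy record. Compute $h=\cM(S)$.

\textbf{Step 4 (test without the shift).}\quad Draw one record from $\Sample(j,\*0)$ for a uniform $j$. Accept if $h$ labels it correctly.

The running time is $\mathrm{poly}(d)=2^{O(\log^6N)}$. We analyze the algorithm with exact Gaussians. Every rounded coordinate that involves them contains Gaussian noise of standard deviation $d^{-O(1)}$. Hence sampling to $\log^2d$ bits changes the acceptance probability by $o(1)$.

\section{Proof Sketch}

This section states four lemmas and derives both theorems from them. Their full proofs are in Appendices~\ref{apx:test}--\ref{apx:junta}.

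We first record some consequences of Step~1. In the proper case, $\lambda\ge\frac12$ and $\lambda\le\frac{1+b}2$ give $\sqrt k\le\rho\le3k$. Since $L=O(d^{b/50})$, in both cases $\log K=\Theta(\ell^6)$ and
\begin{equation}\label{eq:params}
k\ge L^6,\qquad K\ge tL^3,\qquad k\ge2J .
\end{equation}
Since $L=O(d^{\kappa/50})$, the improper and proper cases have, respectively,
\begin{equation}\label{eq:nstar}
n_*=\Omega\Big(\frac{m\,d_0^{3/2}}{L^{21}}\Big)\ge d^{1+b/2-\kappa},
\qquad
n_*=\Omega\Big(\frac{\sqrt m\,k}{\gamma L^{19}}\Big)\ge\frac{d^{(1+b)/2-\kappa}}{\gamma}.
\end{equation}
We call a quantity \emph{negligible} if it is $e^{-\Omega(L)}$. It remains negligible after multiplication by $\mathrm{poly}(d)$. Write $\acc_j(\*v)$ for the probability, given $h$ and the secrets, that $h$ is correct on $\Sample(j,\*v)$.

\subsection{The Training Data Are Separable}

\begin{lemma}[Test vector]\label{lem:test}
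Except with negligible probability, $\|\*a\|\le2tL^7K$. Moreover:

(a) If $\varphi$ is satisfiable, the vector $\*z$ of Lemma~\ref{lem:system} has $\Prob(\ip{\*z}{\*a}\ne1)\le tL^2/K$.

(b) Otherwise, $\TV(T\*a,-T\*a)=O(1/L)$ for every matrix $T$ of rank at most $t$.
\end{lemma}

Whether or not $\varphi$ is satisfiable, the part of $\*u_j$ orthogonal to the columns of $G_j$ separates the vectors $\*x$ of block $j$. So the learner must do well on the training distribution.

\begin{lemma}[Planted margin]\label{lem:margin}
If $\cM$ has expected risk at most $c\alpha$ on every distribution with margin $\gamma$, then $\frac1m\sum_j\E[\acc_j(\*u_j)]\ge1-c-o(1)$.
\end{lemma}

\subsection{Inlier-outlier Analysis of a Private Learner}

Suppose that $\varphi$ is satisfiable. Call a record of block $j$ an \emph{inlier} if $\ip{\*z}{\*a}=1$. For an inlier, $\*u_j+L^4G_j\*a=(L^4G_j+\*u_j\*z^\top)\*a$, and the matrix on the right reveals little about $\*u_j$. Almost all information about the shift thus comes from the few outliers, and privacy prevents the learner from using it.

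\begin{lemma}[Privacy hides the shift]\label{lem:hide}
If $\varphi$ is satisfiable, then $\E|\acc_j(\*u_j)-\acc_j(\*0)|=o(1)$, uniformly in $j$.
\end{lemma}

\subsection{Private Hypotheses Read Few Linear Forms}

Averaging $h$ over $\zeta$ gives a function of $\*x$. For a fixed $h$, each frequency of this function survives the mask with probability $e^{-\Omega(d_0)}$. A sequence of $t$ sufficiently independent frequencies survives with probability $e^{-\Omega(td_0)}$, which is too small for a private learner to overcome.

\begin{lemma}[Low-dimensional structure]\label{lem:junta}
For each $j$ there are a matrix $T$ of rank at most $t$ and a function $P$ with $|P|\le2$, both determined by $h$ and the secrets, such that
\[
\E[\acc_j(\*0)]\le\tfrac12+\tfrac12\,\E\big[y\,P(yT\*a)\big]+o(1)
\]
uniformly in $j$. Here $y$ and $\*a$ are fresh.
\end{lemma}

\subsection{Proof of Theorems~\ref{thm:improper} and~\ref{thm:proper}}

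Suppose that the conclusion fails for all large $d$. By \eqref{eq:nstar}, the hypothesis of Lemma~\ref{lem:margin} holds. Our algorithm accepts with probability $\frac1m\sum_j\E[\acc_j(\*0)]$.

If $\varphi$ is satisfiable, this is at least $1-c-o(1)$ by Lemmas~\ref{lem:margin} and~\ref{lem:hide}. If $\varphi$ is unsatisfiable, condition on $h$ and the secrets. Lemma~\ref{lem:test}(b) gives $|\E[yP(yT\*a)]|\le2\,\TV(T\*a,-T\*a)=o(1)$. By Lemma~\ref{lem:junta}, the algorithm accepts with probability at most $\frac12+o(1)$.

As $c<\frac12$, a constant number of repetitions decides $\varphi$ with bounded error. Hence $\mathrm{NP}\subseteq\mathrm{BPQP}$. \qed

\section{Discussion}

\subsection{More General Case}

The proofs apply unchanged to learners that run in quasi-polynomial time. They also cover private empirical risk minimization. Replacing one record by a fresh one shows that the expected population risk is at most $e^\varepsilon$ times the expected empirical risk, plus $\delta$. So for $\varepsilon\le1$ both lower bounds hold for the empirical risk, with a smaller constant.

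\subsection{Further Improvements and Future Directions}

The exponent $3/2$ balances two requirements. Up to powers of $L$, Lemma~\ref{lem:junta} needs $n\varepsilon\le td$, and Lemma~\ref{lem:hide} needs $n\varepsilon\le d^2/t$. We do not know whether it is optimal. The improper gap also closes as $\gamma$ approaches $d^{-1/2}$, which leaves the dimension-free case open.

\begin{question}
Does the hardness of NP imply that efficient improper $\varepsilon$-DP learners need $\gamma^{-2-\Omega(1)}/\varepsilon$ examples?
\end{question}

Our results give no gap when $\delta$ is inverse polynomial, and none for improper learners under GDP. We also leave open whether $\mathrm{NP}\not\subseteq\mathrm{BPP}$ suffices. Only Lemma~\ref{lem:system} needs quasi-polynomial size.

\appendix

\section{Extended preliminary and auxiliary lemmas}

\subsection{Gaussian estimates}

We use four standard facts about $\*g\sim\cN(0,I_k)$. The first two follow from Pinsker's inequality.

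\begin{fact}\label{fac:gauss}
(i) $\TV(\*v+\sigma\*g,\ \*v'+\sigma\*g)\le\|\*v-\*v'\|/\sigma$.

(ii) $\TV(\sigma\*g,\ \sqrt{\sigma^2+\tau^2}\,\*g)\le\sqrt k\,\tau^2/\sigma^2$.

(iii) If $f$ is $\Lambda$-Lipschitz, then $\Prob(|f(\*g)-\E f|>s)\le2e^{-s^2/(2\Lambda^2)}$.

(iv) $\sqrt{k/2}\le\|\*g\|\le2\sqrt k$, except with probability $e^{-\Omega(k)}$.
\end{fact}

\subsection{Lossless expanders}

Consider a bipartite graph with left degree $\Delta\ge8$, and write $\partial U$ for the neighborhood of a set $U$ of left vertices. The graph is \emph{$Q$-lossless} if $|\partial U|\ge\frac78\Delta|U|$ whenever $|U|\le Q$. We identify it with its adjacency matrix, whose columns are the left vertices.

\begin{fact}[Kalev and Ta-Shma \cite{kt22}]\label{fac:kt}
Let $q$ be prime and $15\le r+1\le N\le q$. View $x\in\F_q^N$ as the coefficients of a polynomial $f_x$. For $p\in\F_q$, define the linear map $\chi_p(x)=(f_x(p),f_x'(p),\dots,f_x^{(r)}(p))$. Every $U\subseteq\F_q^N$ with $|U|\le Q$ satisfies
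\[
\sum_{p\in\F_q}|\chi_p(U)|\ \ge\ \Big(q-\frac{N(r+2)}2\,(qQ)^{1/(r+2)}\Big)|U| .
\]
\end{fact}

Fix a prime $q\in[2^{\ell^2},2^{\ell^2+1}]$. For $2^{\ell^4}\le Q\le2^{\ell^7}$, take $r+2=\lceil\log(qQ)/\log(q/N^2)\rceil$. Then $\Omega(\ell^2)\le r\le O(\ell^5)$, and the subtracted term is at most $(r+2)q/(2N)\le q/8$. Let $H_Q$ be the graph that joins $x$ to all pairs $(p,\chi_p(x))$. It is $Q$-lossless, has left degree $q$, and has $q^{r+2}=Q^{1+O(1/\ell)}$ right vertices.

The next lemma is a variant of the $\ell_1$ isometry property of expanders \cite{bgiks08}.

\begin{lemma}\label{lem:exp}
Let $E$ be $Q$-lossless with left degree $\Delta$, and let $|U|\le Q$.

(a) Some matrix $W$ with $\|W\|_{1\to1}\le2/\Delta$ satisfies $WE\nu=\nu$ for all $\nu\in\R^U$. In particular, $\|E\nu\|_1\ge\frac\Delta2\|\nu\|_1$.

(b) For all $\nu\in\R^U$ and integers $s\ge0$, we have $\tail_s(\nu)\le\frac4\Delta\tail_s(E\nu)$.
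\end{lemma}

\begin{proof}
(a) By Hall's theorem, the vertices $x\in U$ have disjoint sets of $\Delta'=\lfloor7\Delta/8\rfloor\ge3\Delta/4$ neighbors each. Let row $x$ of $W_0$ average over the set assigned to $x$. Then $\|W_0\|_{1\to1}\le1/\Delta'$, and on $\R^U$ we have $\|W_0E-I\|_{1\to1}\le(\Delta-\Delta')/\Delta'<1$. By the Neumann series, $W=(W_0E)^{-1}W_0$ has norm at most $1/(2\Delta'-\Delta)\le2/\Delta$.

(b) Let $F$ index the $s$ largest entries of $E\nu$ in absolute value. Start from $U'=\emptyset$. While some $x\in U\setminus U'$ has more than $\Delta/4$ neighbors in $F\cup\partial U'$, add it to $U'$. Each step enlarges $F\cup\partial U'$ by at most $3\Delta/4$. At the end, $\frac78\Delta|U'|\le s+\frac34\Delta|U'|$, so $|U'|\le s$.

Let $\nu'$ be the restriction of $\nu$ to $U\setminus U'$. Outside $F\cup\partial U'$, the vectors $E\nu$ and $E\nu'$ agree. Inside it, $E\nu'$ has $\ell_1$ norm at most $\frac\Delta4\|\nu'\|_1$. By (a),
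\[
\tail_s(E\nu)\ge\Big(\frac\Delta2-\frac\Delta4\Big)\|\nu'\|_1\ge\frac\Delta4\tail_s(\nu).\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:system}}\label{apx:system}

All equations in this appendix are homogeneous and linear over $\R$. The \emph{residual} of an assignment is the sum of the absolute errors of the equations. Set $K_0=2^{\ell^4}$.

\subsection{Certifying that a table is a sketch}

Take the maps $\chi_p$ of $H_{K_0^2}$. For a clause $C$ and $p\in\F_q$, let $\phi_{C,p}(x)=(\chi_p(x),x_C)\in\F_q^{r+4}$, where $x_C$ lists the three variables of $C$. These linear maps form an indexed family $\Phi$ of size $\Delta\le Nq$. Let $O=\Phi\times\F_q^{r+4}$, so that $|O|=2^{O(\ell^4)}$. Let $E$ join each $x\in\{0,1\}^N$ to the $\Delta$ pairs $(\phi,\phi(x))\in O$. Since $\phi_{C,p}(x)$ determines $\chi_p(x)$, the graph $E$ is $K_0^2$-lossless.

Define $\Pi:\R^{O\times O}\to\R^O$ by
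\[
\Pi(Z)_{(\phi,g)}=\sum_{g_1+g_2=g}Z_{(\phi,g_1),(\phi,g_2)} .
\]
This map does not increase $\ell_1$ norms. If $x_1,x_2\in\{0,1\}^N$ have disjoint supports, linearity of the maps $\phi$ gives
\begin{equation}\label{eq:merge}
\Pi\big((E\*e_{x_1})(E\*e_{x_2})^\top\big)=E\*e_{x_1+x_2}.
\end{equation}

For a dyadic interval $I\subseteq[N]$, let $X_I$ be the set of Boolean vectors supported in $I$. We define a system $\cG_I$ whose variables include a \emph{port} $\eta\in\R^O$.
\begin{itemize}
\item If $|I|=1$, the other variables are $\nu\in\R^{X_I}$, and the equations are $\eta=E\nu$.
\item Otherwise, let $I_1,I_2$ be the halves of $I$. Take one copy of $\cG_{I_1}$ and one copy of $\cG_{I_2}$ for each element of $O$. The ports of the former are the columns of a matrix $Z_1\in\R^{O\times O}$. The ports of the latter are the rows of a matrix $Z_2$. Add the new variables $\eta$ and the equations $Z_1=Z_2$ and $\eta=\Pi(Z_1)$.
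\end{itemize}

\begin{lemma}\label{lem:sketch}
Let $|I|=2^i$.

(a) For each $x\in X_I$, the system $\cG_I$ has a $0/1$ solution with port $E\*e_x$ and at most $(3\Delta)^{i+1}$ ones.

(b) If an assignment to $\cG_I$ has $s\le K_0$ nonzero entries and residual $R$, then some $s$-sparse $\nu\in\R^{X_I}$ satisfies $\|\eta-E\nu\|_1\le15^iR$.
\end{lemma}

\begin{proof}
Both claims are immediate for $i=0$. Assume that they hold for $i-1$.

(a) Write $x=x_1+x_2$ with $x_1\in X_{I_1}$ and $x_2\in X_{I_2}$. Use the solution for $x_1$ in the $\Delta$ copies of $\cG_{I_1}$ indexed by the support of $E\*e_{x_2}$, and zero in the others. Treat the copies of $\cG_{I_2}$ symmetrically. Then $Z_1=Z_2=(E\*e_{x_1})(E\*e_{x_2})^\top$, and \eqref{eq:merge} gives the port. There are at most $\Delta+2\Delta(3\Delta)^i\le(3\Delta)^{i+1}$ ones.

(b) Split $R=R_1+R_2+R_3+R_4$ among the copies of $\cG_{I_1}$, the copies of $\cG_{I_2}$, the equations $Z_1=Z_2$, and the equations $\eta=\Pi(Z_1)$. Apply the induction hypothesis to every copy, with its own number of nonzero entries. The supports of the resulting vectors have unions $U_1\subseteq X_{I_1}$ and $U_2\subseteq X_{I_2}$, each of size at most $s$. The vectors form matrices $Y_1\in\R^{U_1\times O}$ and $Y_2\in\R^{O\times U_2}$ with
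\[
\|Z_1-EY_1\|_1\le15^{i-1}R_1,\qquad\|Z_2-Y_2E^\top\|_1\le15^{i-1}R_2 .
\]
Let $W$ be the matrix of Lemma~\ref{lem:exp}(a) for $U_1$, and put $V=WY_2\in\R^{U_1\times U_2}$. Since $WEY_1=Y_1$,
\[
Z_1-EVE^\top=(Z_1-EY_1)+EW(EY_1-Y_2E^\top).
\]
As $\|EW\|_{1\to1}\le2$, this matrix has $\ell_1$ norm at most $3\cdot15^{i-1}(R_1+R_2+R_3)$.

Define $\nu'\in\R^{X_I}$ by $\nu'_{x_1+x_2}=V_{x_1,x_2}$. By \eqref{eq:merge}, $\Pi(EVE^\top)=E\nu'$. Hence $R':=\|\eta-E\nu'\|_1\le3\cdot15^{i-1}R$. The vector $\nu'$ is $K_0^2$-sparse. The port $\eta$ is $s$-sparse, so $\tail_s(E\nu')\le R'$, and Lemma~\ref{lem:exp}(b) gives $\tail_s(\nu')\le4R'/\Delta$. Let $\nu$ keep the $s$ largest entries of $\nu'$. Then $\|\eta-E\nu\|_1\le5R'\le15^iR$.
\end{proof}

\subsection{Adding the clauses}

Call a coordinate $(\phi_{C,p},g)\in O$ \emph{forbidden for $C$} if the last three entries of $g$ are the assignment that falsifies $C$. The \emph{base system} $A_0$ consists of $\cG_{[N]}$, a new \emph{input} variable $z_0$, and two further kinds of equations. The first sets $\eta$ to zero at every forbidden coordinate. The second is $z_0=\sum_g\eta_{(\phi_1,g)}$, for one fixed $\phi_1\in\Phi$.

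The recursion has depth $\ell$ and branching $2|O|$. So $A_0$ has $2^{O(\ell^5)}$ variables and equations, and $\|A_0\|_{1\to1}\le\Delta$. If $\varphi$ is satisfiable, Lemma~\ref{lem:sketch}(a) gives a $0/1$ solution with $z_0=1$ and $w=2^{O(\ell^3)}$ ones.

Suppose that $\varphi$ is unsatisfiable. Take a $K_0$-sparse assignment with residual $R$, and let $\nu$ come from Lemma~\ref{lem:sketch}(b). Then $\|\eta-E\nu\|_1\le N^4R$. Let $\nu^C$ be the restriction of $\nu$ to the assignments that falsify $C$. The entries of $E\nu$ forbidden for $C$ form the vector $H_{K_0^2}\nu^C$, whose $\ell_1$ norm is at least $\|\nu^C\|_1$ by Lemma~\ref{lem:exp}(a). Every assignment falsifies some clause, so
\[
\|\nu\|_1\le\sum_C\|\nu^C\|_1\le R+N^4R,\qquad |z_0|\le R+N^4R+\|\nu\|_1\le4N^4R .
\]
Now apply this bound to the $K_0$ largest entries of an arbitrary assignment $\*z$. With $\Gamma=5N^4\Delta=2^{O(\ell^2)}$, we obtain
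\begin{equation}\label{eq:base}
|z_0|\le\Gamma\big(\tail_{K_0}(\*z)+\|A_0\*z\|_1\big).
\end{equation}

\subsection{Amplification}

Let $B=K\cdot2^{O(\ell^5)}$ be the number of right vertices of $H_K$, and let $\Lambda=\lceil\log K/\log K_0\rceil=O(\ell^2)$. Build $\Lambda$ layers, each made of $B$ copies of $A_0$. Let $\*y^i$ list all variables of layer $i$, and let $\*b^i\in\R^B$ list its inputs. Identify the coordinates of $\*y^i$ with distinct left vertices of $H_K$, and add the equations
\[
\*b^{i+1}=H_K\,\*y^i\qquad(1\le i<\Lambda).
\]
Coordinate $0$ is the input of the first copy in layer $1$. There are $K\cdot2^{O(\ell^5)}\le J$ variables and equations, and each column has $\ell_1$ norm at most $\Delta+q+1\le L$. Padding with zero rows and columns gives $A$.

\emph{Proof of (a).} Take $\*b^1=(1,0,\dots,0)$. Layer by layer, fill each copy with the base solution multiplied by that copy's input. Then $\|\*y^1\|_1\le w$ and $\|\*y^{i+1}\|_1\le qw\|\*y^i\|_1$. The total norm is at most $\Lambda(qw)^\Lambda=2^{O(\ell^5)}\le L$.

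\emph{Proof of (b).} Take a $K$-sparse assignment with residual $R$, and put $\theta_i=\tail_{K_0^{i-1}-1}(\*b^i)$. Mark the $K_0^i$ largest entries of $\*y^i$. Fewer than $K_0^{i-1}$ copies contain more than $K_0$ marks. Summing \eqref{eq:base} over the other copies gives
\[
\theta_i\le\Gamma\big(\tail_{K_0^i}(\*y^i)+R\big).
\]
For $i=\Lambda$ the tail is zero, so $\theta_\Lambda\le\Gamma R$. For $i<\Lambda$, Lemma~\ref{lem:exp}(b) applies to the $K$-sparse vector $\*y^i$ and gives
\[
\tail_{K_0^i}(\*y^i)\le\tail_{K_0^i}(H_K\*y^i)\le\theta_{i+1}+R .
\]
Thus $\theta_i\le\Gamma(\theta_{i+1}+2R)$, and $|z_0|\le\theta_1\le(3\Gamma)^\Lambda R=2^{O(\ell^4)}R\le LR$. \qed

\section{Proofs of Lemma~\ref{lem:test} and Lemma~\ref{lem:margin}}\label{apx:test}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Each entry of $A^\top\xi$ has standard deviation at most $L$. Except with negligible probability, all these entries have magnitude at most $L^2$, and all $|\xi'_s|\le L$. Then $\|\*a\|\le1+L^4J+tL^6J\le2tL^7K$.

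(a) Since $A\*z=0$, we have $\ip{\*z}{\*a}=1$ unless some $i_s$ lies in the support of $\*z$. That support has at most $L$ elements, so the probability is at most $tL^3/J=tL^2/K$.

(b) Let $\*c\in\R^J$ have $c_0=1$. Applying Lemma~\ref{lem:system}(b) to its $K$ largest entries gives
\[
1\le L\|A\*c\|_1+(L^2+1)\tail_K(\*c).
\]
So either $\|A\*c\|\ge1/(2L\sqrt J)$ or $\tail_K(\*c)\ge1/(4L^2)$. In the second case, the set $F_{\*c}=\{i:|c_i|\ge1/(4L^2J)\}$ has at least $K$ elements.

Let $\*c$ range over the row space of $T$. The set $F_{\*c}$ is determined by the signs of $2J$ affine functions on a space of dimension at most $t$, so it takes at most $(4J+1)^t$ values. The indices $i_s$ miss a fixed set of size at least $K$ with probability at most $(1-1/L)^{tL^2}\le e^{-tL}$. Hence, except with negligible probability, they meet every $F_{\*c}$ of that size. Fix such indices.

In both cases above, \eqref{eq:test} shows that $\ip{\*c}{\*a}$ has standard deviation at least $L/4$. By scaling, for every $\*c$ in the row space, $\ip{\*c}{\*a}$ has mean $c_0$ and standard deviation at least $L|c_0|/4$. Thus $T\*a\sim\cN(\*m,\Sigma)$, where $\ip{\*v}{\*m}^2\le(4/L)^2\,\*v^\top\Sigma\*v$ for all $\*v$. It follows that $\*m=\Sigma^{1/2}\*m'$ with $\|\*m'\|\le4/L$. By Fact~\ref{fac:gauss}(i), the conditional laws of $T\*a$ and $-T\*a$ are within distance $8/L$.
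\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:margin}]
Each estimate below holds except with negligible probability over the secrets and one record, by Fact~\ref{fac:gauss} and Lemma~\ref{lem:test}. For $\*v\in\{\*0,\*u_j\}$, both $\|L^4G_j\*a\|$ and the norm of the vector $\*x$ in \eqref{eq:sample} are at most
\begin{equation}\label{eq:norm}
2\sqrt k\,(1+2tL^{11}K+\sigma)\ \le\
\begin{cases}d_0^2/L&\text{in the improper case,}\\ \rho\sqrt k/10&\text{in the proper case.}\end{cases}
\end{equation}
In the improper case we also have $\|M_j\zeta\|\le2d_0^2\sqrt{kd_0}\le2d_0^3/\sqrt L$. So in both cases $\|\Psi_j(\*x)\|\le1$ and the projection has no effect. Rounding moves the point by at most $d^{-7}$.

The orthogonal complement of the columns of $G_j$ has dimension at least $k/2$, by \eqref{eq:params}. The projection of $\*u_j$ onto it therefore has norm at least $\sqrt k/2$. Let $\*w_j$ be the unit vector along this projection. For $\*v=\*u_j$,
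\[
y\ip{\*w_j}{\*x}\ge\sqrt k/2-\sigma|\ip{\*w_j}{\*g}|\ge\sqrt k/4 .
\]
In the proper case, $\*w_j$ thus has margin at least $2/\rho$ on the rounded record. In the improper case, use the vector $(-M_j^\top\*w_j,\*w_j)$. It has norm at most $3d_0^{5/2}$, and its inner product with $\Psi_j(\*x)$ is $d_0^{-3}\ip{\*w_j}{\*x}$. After normalization, its margin on the rounded record is at least $d_0^{-6}$.

Add the $m$ unit separators of the blocks to $\*e_*$, and divide by $\sqrt{m+1}$. In both cases the resulting unit vector has margin at least $\gamma$ on the record, and also on the dummy record.

Given the secrets, let $\tilde D$ be the law of a training record, and let $\beta$ be the probability that this margin fails. We have shown that $\E\beta$ is negligible. If $\beta<1$, conditioning $\tilde D$ on success gives a distribution with margin $\gamma$ within distance $\beta$ of $\tilde D$. So the expected risk of $h$ on $\tilde D$ is at most $c\alpha+(n+1)\beta$, and this is trivially true if $\beta=1$. That risk is at least $\frac\alpha m\sum_j(1-\acc_j(\*u_j))$. Average over the secrets and divide by $\alpha\ge1/\mathrm{poly}(d)$.
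\end{proof}

\section{Proof of Lemma~\ref{lem:hide}}\label{apx:hide}

Fix $j$ and drop it from the notation. Condition on the mask, if there is one, and on the secrets of the other blocks. Let $f_h(\*x,y)=\Prob_\zeta(h(\Emb(\*x))=y)$. Define
\[
G'=L^4G+\*u\*z^\top,\qquad\psi_h(\*v)=\E_{y,\*a,\*g}\,f_h\big(y(G'\*a-\*v)+\sigma\*g,\ y\big).
\]
Whenever $\ip{\*z}{\*a}=1$ we have $L^4G\*a=G'\*a-\*u$. By Lemma~\ref{lem:test}(a) and \eqref{eq:params},
\[
|\acc(\*u)-\psi_h(\*0)|\le1/L,\qquad|\acc(\*0)-\psi_h(\*u)|\le1/L .
\]
It remains to compare $\psi_h(\*u)$ with $\psi_h(\*0)$. By Fact~\ref{fac:gauss}(i), $\psi_h$ is $(1/\sigma)$-Lipschitz for every $h$.

\textbf{The part of the shift that the inliers reveal.}\quad The pair $(\*u,G')$ is jointly Gaussian. Write $\*u=\bar{\*u}+\*u'$, where $\bar{\*u}=\E[\*u\mid G']=G'\*z/(L^8+\|\*z\|^2)$. Then $\*u'\sim\cN(0,\tau^2I_k)$ for some $\tau\le1$, and $\*u'$ is independent of $G'$. Each entry of $\bar{\*u}$ has variance $\|\*z\|^2/(L^8+\|\*z\|^2)\le L^{-6}$. Therefore
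\[
\E|\psi_h(\*u)-\psi_h(\*u')|\le\E\|\bar{\*u}\|/\sigma\le L^{-2}.
\]

\textbf{A fixed hypothesis does not notice the rest.}\quad Fix $G'$ and a hypothesis $h'$. Averaging over $\*u'$ only raises the noise variance from $\sigma^2$ to $\sigma^2+\tau^2$. By Fact~\ref{fac:gauss}(ii) and \eqref{eq:params}, $|\E_{\*u'}\psi_{h'}(\*u')-\psi_{h'}(\*0)|\le L^2/\sqrt k\le1/L$. Let $\mathcal B$ be the set of all $h'$ with $|\psi_{h'}(\*u')-\psi_{h'}(\*0)|>2/L$. This set depends only on $G'$ and $\*u'$. Fact~\ref{fac:gauss}(iii) gives
\begin{equation}\label{eq:fixed}
\Prob_{\*u'}(h'\in\mathcal B)\le2e^{-\sigma^2/(2L^2)}=2e^{-k/(2L^4)} .
\end{equation}

\textbf{Neither does a private hypothesis.}\quad Let $\Sout$ consist of the records of block $j$ with $\ip{\*z}{\*a}\ne1$. Let $S'$ be $S$ with these records replaced by the dummy record. The remaining records of the block have $\*x=yG'\*a+\sigma\*g$, so $(S',G')$ is independent of $\*u'$. Hence \eqref{eq:fixed} bounds $\Prob(\cM(S')\in\mathcal B)$. Moreover,
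\[
\varepsilon\,\E|\Sout|\le\frac{\varepsilon n\alpha}m\cdot\frac{tL^2}K\le\frac k{L^5}.
\]
By Markov's inequality, $\varepsilon|\Sout|\le k/(4L^4)$ except with probability $4/L$. Condition on everything except the coins of $\cM$, apply \eqref{eq:group}, and average. Since $\delta\le e^{-k}$,
\[
\Prob(\cM(S)\in\mathcal B)\le\frac4L+e^{k/(4L^4)}\big(2e^{-k/(2L^4)}+ne^{-k}\big)=o(1).
\]
As $0\le\psi_h\le1$, this gives $\E|\psi_h(\*u')-\psi_h(\*0)|=o(1)$. The triangle inequality finishes the proof. \qed

\section{Proof of Lemma~\ref{lem:junta}}\label{apx:junta}

Fix $j$ and drop it from the notation. Since $h$ takes values in $\{-1,0,1\}$,
\begin{equation}\label{eq:corr}
\E[\acc(\*0)]\le\tfrac12+\tfrac12\,\E\big[y\,h(\Emb(yL^4G\*a+\sigma\*g))\big].
\end{equation}
We may ignore the negligible event on which \eqref{eq:norm} fails or $\Psi$ maps the test point outside the unit ball.

\subsection{The proper case}

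Let $\*w$ be the part of the weight vector of $h$ in block $j$. If $\*w=0$, take $T=0$ and $P=0$. Otherwise, scale it so that $\|\*w\|=1$. In the units of $\*x$, rounding moves a point by at most $\rho\sqrt k\,d^{-7}\le1$. So $h(\Emb(\*x))=\sign\ip{\*w}{\*x}$ unless $|\ip{\*w}{\*x}|\le1$, which has probability at most $1/\sigma=o(1)$. Take $T=L^4\*w^\top G$ and $P(s)=\E_{\*g}\sign(s+\sigma\ip{\*w}{\*g})$.

\subsection{The improper case}

\textbf{Fourier expansion.}\quad For $\*x'\in[-d_0^3,d_0^3)^k$, let $h_\zeta(\*x')$ be the value of $h$ on the point $d_0^{-3}(\zeta,\*x')$, after it is placed in block $j$, projected and rounded. Extend $h_\zeta$ periodically to $\R^k$. For a given $h$, this function does not depend on $M$. Its Fourier coefficients $\hat h_\zeta(\omega)$ are indexed by $\omega\in(\pi/d_0^3)\mathbb Z^k$ and have modulus at most $1$. Define
\[
F(\*x)=\E_{\zeta,\*g}\,h_\zeta(\*x+\sigma\*g+M\zeta)=\sum_\omega\beta(\omega)\,e^{-\sigma^2\|\omega\|^2/2}\,e^{\mathrm i\ip{\omega}{\*x}},
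\]
where
\[
\beta(\omega)=\E_\zeta\big[\hat h_\zeta(\omega)\,e^{\mathrm i\ip{M^\top\omega}{\zeta}}\big].
\]
The series converges absolutely and $F$ is continuous, so the identity holds at every point. The expectation on the right of \eqref{eq:corr} equals $\E[yF(yL^4G\*a)]+o(1)$.

Let $\Omega$ be the set of frequencies of norm at most $d_0$. Since $k\le d_0/L$, we have $|\Omega|\le d_0^{4k}=e^{o(d_0)}$. Call $\omega\in\Omega$ \emph{heavy} if $|\beta(\omega)|\ge e^{-d_0/10}$. Let $P$ be the part of the series over the heavy frequencies. It is real, because $\beta(-\omega)=\overline{\beta(\omega)}$. The other frequencies in $\Omega$ contribute at most $|\Omega|e^{-d_0/10}$. As $\sigma\ge1$, those outside $\Omega$ contribute at most
\[
e^{-d_0^2/4}\sum_\omega e^{-\|\omega\|^2/4}=e^{-d_0^2/4}\,O(d_0^3)^k .
\]
Therefore, uniformly over $h$ and $M$,
\begin{equation}\label{eq:approx}
\sup_{\*x}|F(\*x)-P(\*x)|=o(1),\qquad\text{and hence }\ |P|\le2 .
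\end{equation}

\textbf{A fixed hypothesis has no long chain.}\quad Call $\omega_1,\dots,\omega_s\in\Omega$ a \emph{chain} if each $\omega_i$ has distance at least $d_0^{-2}$ from the span of its predecessors. Fix a hypothesis and a chain, and let $M$ be random. The values $M^\top\omega_1,\dots,M^\top\omega_{i-1}$ determine whether the predecessors of $\omega_i$ are heavy. Given these values, $M^\top\omega_i$ is Gaussian with independent coordinates of variance at least $1$. Expand the square, using an independent copy $\zeta'$ of $\zeta$. The conditional expectation of $|\beta(\omega_i)|^2$ is then at most
\[
\E_{\zeta,\zeta'}\,e^{-\|\zeta-\zeta'\|^2/2}=\Big(\frac{1+e^{-2}}2\Big)^{d_0-k}\le e^{-d_0/2}.
\]
By Markov's inequality, $\omega_i$ is heavy with conditional probability at most $e^{-3d_0/10}$. A union bound shows that, for every fixed hypothesis,
\begin{equation}\label{eq:chain}
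\Prob_M(\text{there is a chain of $t$ heavy frequencies})\le\big(|\Omega|\,e^{-3d_0/10}\big)^t\le e^{-d_0^{3/2}/4}.
\end{equation}

\textbf{Neither does a private hypothesis.}\quad Let $n_j$ be the number of records of block $j$, and let $S''$ be $S$ with all of them replaced by the dummy record. Then $S''$ is independent of $M$, so \eqref{eq:chain} applies to $\cM(S'')$. We have $\varepsilon\,\E n_j\le n_*/m\le d_0^{3/2}/L^7$, so $\varepsilon n_j\le d_0^{3/2}/5$ with probability $1-o(1)$. Condition on everything except the coins of $\cM$, apply \eqref{eq:group}, and average. The probability that $h=\cM(S)$ has a chain of $t$ heavy frequencies is at most
\[
o(1)+e^{d_0^{3/2}/5}\big(e^{-d_0^{3/2}/4}+n\delta\big)=o(1),
\]
because $\delta\le e^{-d_0^{3/2}}$. On this exceptional event take $T=0$. It contributes $o(1)$ to the claimed inequality.

\textbf{Projection.}\quad Otherwise, let $V$ be the span of a maximal chain of heavy frequencies, and let $\Pi_V$ be the orthogonal projection onto $V$. Then $\dim V<t$, and every heavy frequency lies within distance $d_0^{-2}$ of $V$. For a unit vector $\*e\perp V$, the function $s\mapsto P(\*x+s\*e)$ is thus a trigonometric sum with frequencies in $[-d_0^{-2},d_0^{-2}]$. Bernstein's inequality bounds the derivative of such a sum by its largest absolute frequency times its supremum norm, so the derivative is at most $2d_0^{-2}$. Hence $|P(\*x)-P(\Pi_V\*x)|\le2/L$ whenever $\|\*x\|\le d_0^2/L$.

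Take $T=L^4\Pi_VG$, which has rank less than $t$. By \eqref{eq:norm} and \eqref{eq:approx},
\[
\E[yF(yL^4G\*a)]=\E[yP(yT\*a)]+o(1).
\]
Substituting into \eqref{eq:corr} proves the lemma. \qed

\end{document}
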